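# Dimension-free Berry–Esseen inequalities for χ²-type statistics of counting processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reynaud-Bouret [2006. Compensator and exponential inequalities for some suprema of counting processes. Statist. Probab. Lett. 76, 1514–1521] bounded the upper tail of χ²-type statistics, which are sums of $D$ squared integrals against a compensated counting process. We ask how far such a statistic is from a true χ² variable. Suppose that the compensator is absolutely continuous, that the predictable integrands are orthonormal for the random scalar product it defines, and that their Euclidean norm is at most $b\le 1/2$. We prove that the Kolmogorov distance is at most $Cb\log(1/b)$, with $C$ absolute. The same bound holds for noncentral statistics, and for small $b$ its order is attained in every dimension. In Aalen's model, with exposure at least $n$ and the usual bounds on the intensity and the basis, the worst-case distance to the corresponding Gaussian quadratic form has order $\sqrt{D/n}$ for $\log^3 n\le D\le n$.

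*MSC:* 60F05; 60G55; 60G44

*Keywords:* Berry–Esseen inequality; Counting process; Chi-square statistic; Compensator

## 1. Introduction

Let $N$ be a counting process with compensator $\Lambda$, let $M=N-\Lambda$, and let $h_1,\dots,h_D$ be predictable. The statistic
$$\chi_T^2=\sum_{i=1}^D\Big(\int_0^T h_i\,\mathrm dM\Big)^2$$
measures the stochastic error of a projection estimator. Reynaud-Bouret (2006) controls its upper tail by writing $\chi_T$ as a supremum and computing the compensator of that supremum. In her application the $h_i$ are random, being normalized by the exposure process, and this makes their brackets deterministic. Further exponential inequalities are due to Le Guével (2021).

With white noise in place of $\mathrm dM$, orthonormal integrands give exactly a χ² law. How much of this survives for a counting process? For fixed $D$, convergence follows from Rebolledo (1980); see Andersen et al. (1993). In model selection, however, $D$ may be almost as large as the number of observations, and the available Berry–Esseen bounds for martingales lose a power of $D$.

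We show that the dimension costs nothing. If the $h_i$ are orthonormal in $\mathbb L_2(\mathrm d\Lambda)$ and $\sum_i h_i^2\le b^2\le 1/4$, the error is at most $Cb\log(1/b)$. This is the rate that Bolthausen (1982) found for real martingales with bounded increments. The difficulty is that the covariance still to be spent is random and may have very low rank, so it does not smooth the law of the statistic enough. We deal with this through the compensator of an exponentially tilted functional.

Section 2 computes and estimates this compensator. Section 3 contains the main theorem and a comparison with earlier work. Section 4 treats Aalen's model and proves the lower bounds.

## 2. Compensator of a tilted functional

The filtration satisfies the usual conditions, the horizon $T$ is finite, and stopping times take values in $[0,T]$. For $h=(h_1,\dots,h_D)$ and $a\in\mathbb R^D$, put
$$X_t=a+\int_0^t h\,\mathrm dM,\qquad V_t=\int_0^t hh^\top\mathrm d\Lambda .$$
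Thus $\chi_T^2=|X_T|^2$ when $a=0$, and orthonormality means $V_T=I$. Two assumptions are in force in Sections 2 and 3.

**Assumption 1.** Almost surely, $\Lambda$ is finite and absolutely continuous on $[0,T]$.

**Assumption 2.** One has $|h|\le b\le 1/2$. Moreover $V_T\preceq\Sigma$ almost surely, for a deterministic matrix with $\kappa I\preceq\Sigma\preceq I$, $\kappa>0$.

A third one is used only where stated.

**Assumption 3.** One has $a=0$ and $V_t=\int_0^{t\wedge\sigma}v(s)v(s)^\top\mathrm ds$, where $\sigma$ is a stopping time and $v:[0,T]\to\mathbb R^D$ is deterministic with $\int_0^T vv^\top\mathrm ds\preceq\Sigma$.

Positive constants $C,c$ depend at most on $\kappa$. Let $G$ be a standard Gaussian vector independent of the filtration. We write
$$S_t=\Sigma-V_t,\qquad Q(x,S)=\tfrac12|x+S^{1/2}G|^2,\qquad Q_\theta=Q(X_\theta,S_\theta).$$
For a smooth function $F(x,S)$, let $\partial$ be the derivative in $x$ along $h$, and set
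$$\mathcal GF=\tfrac12\partial^2F-\frac{\mathrm d}{\mathrm dt}F(x,S+thh^\top)\Big|_{t=0},\qquad \mathcal RF=F(x+h,S)-F-\partial F-\tfrac12\partial^2F .$$
Inside integrals against $\mathrm d\Lambda$, functions of $(x,S,h)$ are evaluated at $(X_{t-},S_t,h_t)$.

**Lemma 1.** *The process $F(X_t,S_t)-\int_0^t(\mathcal GF+\mathcal RF)\,\mathrm d\Lambda$ is a local martingale. Moreover,*
$$\mathbb E\int_0^T\langle X_{t-},h_t\rangle^2\,\mathrm d\Lambda_t\le D+|a|^2. \tag{1}$$

**Proof.** Between the finitely many jumps, $\mathrm dX=-h\,\mathrm d\Lambda$ and $\mathrm dS=-hh^\top\mathrm d\Lambda$. At a jump, $X$ increases by $h$. Compensating the jumps gives the first claim.

For $F=\langle x,Sx\rangle+\frac12\operatorname{tr}S^2$ we have $\mathcal RF=0$ and $\mathcal GF=-\langle x,h\rangle^2$. The local martingale is then nonnegative and starts below $D+|a|^2$, which gives (1). □

Fix $r\ge0$ and $\lambda>0$. For $0\preceq S\preceq I$, we use coordinates in an eigenbasis of $S$ and call $\mu_j$ the eigenvalues of $\lambda S$. For $\operatorname{Re}z\ge0$,
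$$\mathbb Ee^{-z\lambda Q(x,S)}=e^{-\phi(z)},\qquad \phi(z)=\frac12\sum_j\Big[\log(1+z\mu_j)+\frac{z\lambda x_j^2}{1+z\mu_j}\Big].$$
The heat equation says that $\mathcal Ge^{-\phi(z)}=0$. Define
$$y=\phi'(1)-\lambda r,\qquad K=\phi(1)-\phi'(1),\qquad \psi(t)=\frac1{25+t^2},\qquad B=e^{-K}\psi(y).$$
Explicitly,
$$K=K_0+\frac12\sum_j\frac{\lambda\mu_jx_j^2}{(1+\mu_j)^2},\qquad K_0=\frac12\sum_j\Big[\log(1+\mu_j)-\frac{\mu_j}{1+\mu_j}\Big]\ge0 .$$
We also need
$$\alpha=\partial y=\sum_j\frac{\lambda x_jh_j}{(1+\mu_j)^2},\qquad \zeta=\partial^2K=\sum_j\frac{\lambda\mu_jh_j^2}{(1+\mu_j)^2},\qquad \gamma=\sum_j\frac{\lambda h_j^2}{1+\mu_j}.$$
Both $y$ and $K$ are quadratic in $x$. These formulas and the Cauchy–Schwarz inequality give
$$0\le\zeta,\ \partial^2y\le\gamma\le\lambda b^2,\qquad |\partial K|\le\sqrt{2K\zeta},\qquad \alpha^2\le2\lambda b^2(|y|+\lambda r). \tag{2}$$

**Lemma 2.** *One has $\mathcal GB\ge B\alpha^2/4$ and $B(x,S)\le\mathbb E\psi\big(\lambda(Q(x,S)-r)\big)$.*

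**Proof.** Let $u=e^{-\phi(1)}$ and $\Psi(t)=e^t\psi(t)$, so that $B=e^{\lambda r}u\Psi(y)$. Since $|\psi'|\le\psi/5$ and $\psi''\ge-2\psi/25$, we have $\Psi''\ge\Psi/2$.

Now $\mathcal Gu=0$, and differentiating $\mathcal Ge^{-\phi(z)}=0$ at $z=1$ gives $\mathcal G(uy)=0$. By the chain rule, $\mathcal G(u\Psi(y))=\frac12u\Psi''(y)\alpha^2$. This proves the first inequality.

Under the law with density $e^{-\lambda Q}/u$, the mean of $\lambda(Q-r)$ is $y$. Jensen's inequality for $\Psi$ proves the second. □

Call $g(t)=\int\hat g(\tau)e^{-i\tau t}\mathrm d\tau$ *admissible* if $\hat g$ is smooth, vanishes outside $\{2\le|\tau|\le8\}$, and has derivatives of orders $0,\dots,5$ bounded by $1$. For such $g$, put
$$U(x,S)=\mathbb Eg\big(\lambda(Q(x,S)-r)\big).$$
Then $\mathcal GU=0$. The next lemma shows that $B$ controls the derivatives of $U$, whatever the rank of $S$.

**Lemma 3.** *Let $\bar\alpha=|\alpha|/(1+|y|)$ and $w=\bar\alpha+\sqrt{K\zeta}$. Then*
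$$|\partial^3B|+|\partial^3U|\le CB\,(w^3+w\gamma).$$

**Proof.** For $B$, use the chain rule, (2), and $|\psi^{(k)}(y)|\le C\psi(y)(1+|y|)^{-k}$ for $k\le3$.

For $U$, set $\Theta(\tau)=\phi(i\tau)-i\tau\phi'(1)$, $A=\partial\phi(i\tau)$ and $\Gamma=\partial^2\phi(i\tau)$. Then
$$\partial^3U=\int\hat g(\tau)\,e^{-i\tau y}\,e^{-\Theta(\tau)}\,(3A\Gamma-A^3)\,\mathrm d\tau . \tag{3}$$
Let $\nu=-\phi''(1)$, where
$$-\phi''(z)=\sum_j\Big[\frac{\mu_j^2}{2(1+z\mu_j)^2}+\frac{\lambda\mu_jx_j^2}{(1+z\mu_j)^3}\Big].$$
On $\{\operatorname{Re}z\ge0,\ |z|\ge1\}$ we have $|1+z\mu_j|\ge(1+\mu_j)/\sqrt2$. Hence $|\phi^{(k)}|\le C\nu$ there for $2\le k\le5$. Joining $1$ to $i\tau$ within this region, we obtain $|\Theta^{(k)}|\le C\nu$ on the support of $\hat g$, for $1\le k\le5$.

Next,
$$\operatorname{Re}\Theta(\tau)=\sum_j\Big[\frac14\log(1+\tau^2\mu_j^2)+\frac{\lambda x_j^2\tau^2\mu_j}{2(1+\tau^2\mu_j^2)}\Big].$$
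Comparing derivatives shows that $\frac12\log(1+s^2)\ge\log(1+s)-s/(1+s)$ for $s\ge0$. Term by term, $\operatorname{Re}\Theta(\tau)$ is therefore at least $\phi(t)-t\phi'(t)$ at $t=|\tau|$. This function of $t$ equals $K$ at $1$, and its derivative $-t\phi''(t)$ is at least $\nu/t^2$ for $t\ge1$. So $\operatorname{Re}\Theta\ge K+\nu/2$ for $|\tau|\ge2$. Consequently $e^{-\Theta}$ and its first five derivatives are bounded by $C(1+\nu)^5e^{-K-\nu/2}\le Ce^{-K}$.

Finally, with $z=i\tau$,
$$A=z\alpha+z\sum_j\frac{\lambda\mu_jx_jh_j}{(1+\mu_j)^2}\cdot\frac{2+\mu_j-z}{1+z\mu_j},\qquad \Gamma=z\sum_j\frac{\lambda h_j^2}{1+z\mu_j}.$$
The last fraction in $A$ and its first five derivatives are bounded uniformly in $\mu_j$. Thus $A$ and its first five $\tau$-derivatives are bounded by $C(|\alpha|+\sqrt{K\zeta})\le C(1+|y|)w$. The corresponding bound for $\Gamma$ is $C\gamma$. Integrating (3) by parts five times when $|y|\ge1$, and bounding it directly otherwise, we get
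$$|\partial^3U|\le Ce^{-K}(1+|y|)^{-2}(w^3+w\gamma).\qquad\square$$

**Proposition 1.** *Put*
$$L=(D+|a|^2+r)^{1/2},\quad \xi=\lambda L,\quad \ell=12\log(2+\xi),\quad P^*=\sup_\theta\mathbb E\psi\big(\lambda(Q_\theta-r)\big),$$
*the supremum being over stopping times. There is an absolute $\varepsilon_0>0$ such that, if $b\xi\le\varepsilon_0$, every admissible $g$ and every stopping time $\theta$ satisfy*
$$\big|\mathbb Eg(\lambda(Q_\theta-r))-\mathbb Eg(\lambda(Q_0-r))\big|\le Cb\Big[(\omega\xi+\xi^{1/2}\ell^{5/2})P^*+\min(\xi,\xi^{-1})\Big]$$
*with $\omega=1$. Under Assumption 3, one may take $\omega=\min(1,\sqrt{\ell/D})$.*

**Proof.** Let $\eta=b\sqrt\xi$ and take $\varepsilon_0\le1/64$. Then $b\xi+\eta\le2\sqrt{\varepsilon_0}\le1/4$, and (2) gives
$$\bar\alpha\le\sqrt2\,(b\xi+\eta),\qquad \zeta\le\gamma\le\eta^2/L\le\min(1,\xi^{-1}). \tag{4}$$

*Step 1: the remainders.* Move $x$ to $x+th$, with $0\le t\le1$. Then $\alpha$ changes by at most $\gamma$, and $y$ changes by at most $|\alpha|+\gamma/2\le(1+|y|)/2$. The new value of $K$ lies between $K-\sqrt{2K\zeta}$ and $(\sqrt K+\sqrt\zeta)^2$. So the new $B$ is at most $CBe^{\sqrt{2K\zeta}}$, and the new $w$ is at most $C(w+\gamma)$. Taylor's formula and Lemma 3 yield
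$$|\mathcal RU|+|\mathcal RB|\le CBe^{\sqrt{2K\zeta}}(w^3+w\gamma+\gamma^2).$$
We have $w\gamma\le\eta w^2+\gamma^2/\eta$. By (4), $\gamma^2/\eta\le\eta\gamma/L$ and $\zeta^{3/2}\le\eta\zeta$. Hence $|\mathcal RU|+|\mathcal RB|\le C\mathcal M$, where
$$\mathcal M=Be^{\sqrt{2K\zeta}}\Big[\bar\alpha^3+\eta\alpha^2+\eta(1+K)^{3/2}(\zeta+\gamma/L)\Big].$$
Set
$$\mathcal E=\mathbb E\int_0^T\mathcal M\,\mathrm d\Lambda,\qquad \mathcal A=\mathbb E\int_0^TB\alpha^2\,\mathrm d\Lambda .$$
Since $U$ is bounded and $\mathcal GU=0$, Lemma 1 and localization bound the quantity in the proposition by $C\mathcal E$.

*Step 2: the region $K>\ell$.* As $1-(1+\mu_j)^{-2}\le2\lambda$, we have $|\alpha|\le\lambda|\langle x,h\rangle|+2\lambda^2|x||h|$. Also $\int_0^T|h|^2\mathrm d\Lambda\le D$, and $\mathbb E\sup_t|X_t|^2\le4L^2$ by Doob's inequality. Together with (1), this gives
$$\mathbb E\int_0^T\alpha^2\,\mathrm d\Lambda\le C(\xi^2+\xi^4).$$
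In particular $\mathcal A<\infty$. From $\zeta\le\lambda^2|h|^2$ and $\gamma\le\lambda|h|^2$ we get $\int_0^T(\zeta+\gamma/L)\,\mathrm d\Lambda\le\xi^2+\xi$.

If $K>\ell$, then $Be^{\sqrt{2K\zeta}}(1+K)^{3/2}\le Ce^{-K/2}\le C(2+\xi)^{-6}$. By (4), this region contributes to $\mathcal E$ at most
$$C(2+\xi)^{-6}(b\xi+\eta)(\xi+\xi^4)\le Cb\min(\xi,\xi^{-1}).$$

*Step 3: the region $K\le\ell$.* Here $K\zeta\le C$ by (4). Consider
$$J_t=2K_0(S_t)+L^{-1}\log\det(I+\lambda S_t).$$
It is nonnegative and absolutely continuous, and differentiating the traces gives $\mathrm dJ=-(\zeta+\gamma/L)\,\mathrm d\Lambda$.

With $m_j=\mu_j/(1+\mu_j)$, we have $2K_0=\sum_j(-\log(1-m_j)-m_j)\ge\frac12\sum_jm_j^2$. Therefore
$$\log\det(I+\lambda S)=2K_0+\sum_jm_j\le2K+2\sqrt{DK},$$
and $K\le\ell$ forces $J\le6\ell$. Let $\theta_u=\inf\{t:J_t\le u\}\wedge T$. A change of variables and Lemma 2 give
$$\mathbb E\int_0^T\mathbb 1_{K\le\ell}\,B\,(\zeta+\gamma/L)\,\mathrm d\Lambda\le\int_0^{6\ell}\mathbb EB(X_{\theta_u},S_{\theta_u})\,\mathrm du\le6\ell P^*.$$
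Since $\bar\alpha^3\le\sqrt2(b\xi+\eta)\alpha^2$, we have shown, with $\omega=1$, that
$$\mathcal E\le C(b\xi\omega+\eta)\mathcal A+C\eta\ell^{5/2}P^*+Cb\min(\xi,\xi^{-1}). \tag{5}$$

*Step 4: the case of Assumption 3.* Almost everywhere for $|h|^2\mathrm d\Lambda=\mathbb 1_{t\le\sigma}|v|^2\mathrm dt$, the vector $h_t$ is parallel to $v(t)$ and $S_t=\Sigma-\int_0^tvv^\top\mathrm ds$. Thus $|\alpha|=\lambda|h_t|W_t$, where $W_t=|\langle X_{t-},e_t\rangle|$ for a deterministic $e_t$ with $|e_t|\le1$.

Bernstein's inequality (Reynaud-Bouret, 2006, Corollary 1) states that if $|H|\le b$ and $\int_0^TH^2\mathrm d\Lambda\le1$, then
$$\mathbb P\Big(\sup_{t\le T}\Big|\int_0^tH\,\mathrm dM\Big|\ge\sqrt{2u}+bu/3\Big)\le2e^{-u}.$$
Since $b^2\ell\le C$, it gives $\mathbb EW_t^6\le C$ and $\mathbb P(W_t>C_1\sqrt\ell)\le2e^{-\ell}$ for an absolute $C_1$. Splitting according to this event and using the Cauchy–Schwarz inequality,
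$$\mathbb E\int_0^TB|\alpha|^3\mathrm d\Lambda\le C\lambda b\sqrt\ell\,\mathcal A+Cb\lambda^3De^{-\ell/2}\le Cb\xi\sqrt{\ell/D}\,\mathcal A+Cb\min(\xi,\xi^{-1}).$$
So (5) holds with the smaller value of $\omega$.

*Step 5: conclusion.* By (5), $\mathcal E$ is finite. Lemmas 1 and 2, applied to the bounded function $B$, give $\mathcal A/4\le P^*+C\mathcal E$. Insert this in (5). Since $b\xi\omega+\eta\le2\sqrt{\varepsilon_0}$, the resulting multiple of $\mathcal E$ can be moved to the left when $\varepsilon_0$ is small. □

## 3. Berry–Esseen inequalities for χ²-type statistics

We need an anti-concentration bound of a familiar kind (compare Götze et al., 2019).

**Lemma 4.** *If $D\ge2$, then $\mathbb P(|Q_0-r|\le t)\le Ct/L$ for all $r,t\ge0$, with $L$ as in Proposition 1.*

**Proof.** Let $\Delta^2=D+|a|^2$. It suffices to show that the density of $Q_0$ satisfies $p(q)\le C(\Delta^2+q)^{-1/2}$. This settles $t\le L^2/2$, and the bound is trivial for larger $t$.

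For $D\ge3$, the characteristic function $f$ of $Q_0$ satisfies
$$|f(\tau)|\le(1+\kappa^2\tau^2)^{-D/4}\exp\Big(-\frac{\kappa|a|^2\tau^2}{2(1+\tau^2)}\Big),\qquad |f'|\le\Delta^2|f|.$$
The first bound is at most $e^{-c\Delta^2\tau^2}$ for $|\tau|\le1$, and at most $Ce^{-c\Delta^2}|\tau|^{-3/2}$ otherwise. Fourier inversion gives $p(q)\le C/\Delta$ and $qp(q)\le C\Delta$, as required.

For $D=2$, polar coordinates with $\rho=\sqrt{2q}$ give
$$p(q)\le Ce^{-(\rho-|a|)^2/2}\int_0^{2\pi}e^{-\rho|a|(1-\cos u)}\mathrm du\le\frac{Ce^{-(\rho-|a|)^2/2}}{\sqrt{1+\rho|a|}}\le\frac{C}{\sqrt{1+\rho^2+|a|^2}}.\qquad\square$$

Write $d_K(Z,Z')=\sup_x|\mathbb P(Z\le x)-\mathbb P(Z'\le x)|$.

**Theorem 1.** *Under Assumptions 1 and 2, let $\tilde X=X_T+(\Sigma-V_T)^{1/2}G$, so that $\tilde X=X_T$ on $\{V_T=\Sigma\}$. There is a constant $C$, depending only on $\kappa$, such that the following hold for every $D\ge1$.*

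(a) *For every $a\in\mathbb R^D$,*
$$d_K\big(|\tilde X|^2,\ |a+\Sigma^{1/2}G|^2\big)\le Cb\log(1/b).$$
*In particular, if $V_T=I$, then $d_K(\chi_T^2,|G|^2)\le Cb\log(1/b)$ with $C$ absolute.*

(b) *If Assumption 3 also holds,*
$$d_K\big(|\tilde X|^2,\ |\Sigma^{1/2}G|^2\big)\le Cb\Big(1+\frac{\log^{3/2}(1/b)}{\sqrt D}\Big).$$

**Proof.** First let $D\ge2$. Put $\delta=\sup_\theta d_K(Q_\theta,Q_0)$, which we may assume positive. Let $H_\theta$ be the distribution function of $Q_\theta$. Choose $\theta$ and $r\ge0$ with $|H_\theta(r)-H_0(r)|\ge\delta/2$. Set $\lambda_0=\varepsilon/(bL)$, where $\varepsilon\le\varepsilon_0$ will be fixed below.

Fix a Schwartz probability density $k$ whose Fourier transform is supported in $[-4,4]$. After a translation, it gives mass at least $0.9$ to some interval $[0,A_0]$. If $H_\theta(r)<H_0(r)$, replace $k(t)$ by $k(-t)$. Let $F(t)=\int_t^\infty k$. Then
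$$\mathbb EF(\lambda_0(Q_\theta-r))=\int k(t)H_\theta(r+t/\lambda_0)\,\mathrm dt .$$
The monotonicity of $H_\theta$ and Lemma 4 give
$$\big|\mathbb EF(\lambda_0(Q_\theta-r))-\mathbb EF(\lambda_0(Q_0-r))\big|\ge0.45\,\delta-0.1\,\delta-Cb/\varepsilon. \tag{6}$$

We now decompose $F$ by frequency. Let $k_0$ be an even Schwartz function whose Fourier transform equals $1$ on $[-4,4]$ and vanishes outside $[-8,8]$. Let $F_j$ be the convolution of $F$ with $2^{-j}k_0(2^{-j}\cdot)$. Then $F_0=F$, and $F_j\to1/2$ pointwise and boundedly. With $g_j(t)=(F_j-F_{j+1})(2^jt)$, we obtain
$$F(t)=\tfrac12+\sum_{j\ge0}g_j(2^{-j}t),$$
with uniformly bounded partial sums. The Fourier transform of $g_j$ is a fixed multiple of $\hat k(2^{-j}\tau)(\hat k_0(\tau)-\hat k_0(2\tau))/\tau$. Hence $g_j/C$ is admissible for all $j$.

Apply Proposition 1 to $g_j/C$ with $\lambda=2^{-j}\lambda_0$, that is, with $\xi=\xi_j=2^{-j}\varepsilon/b$. By Lemma 4,
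$$\mathbb E\psi(\lambda(Q_0-r))=\int_0^\infty|\psi'(t)|\,\mathbb P(|Q_0-r|\le t/\lambda)\,\mathrm dt\le C/\xi_j .$$
As $\psi$ has bounded variation, $P^*\le C\min(1,\xi_j^{-1}+\delta)$. So the contribution of $g_j$ to the left side of (6) is at most $Cb\xi_j^{1/2}$ if $\xi_j<1$, and at most $Cb(\omega_j+\xi_j^{-1/4}+\xi_j\delta)$ if $\xi_j\ge1$. Summing over $j$,
$$0.35\,\delta\le Cb/\varepsilon+Cb\sum_{j:\ \xi_j\ge1}\omega_j+C\varepsilon\delta,$$
where $C$ does not depend on $\varepsilon$. Choose $\varepsilon$ so that the last term is at most $0.1\,\delta$.

The sum has at most $C\log(1/b)$ terms. Each is at most $1$, and under Assumption 3 at most $C\sqrt{\log(1/b)/D}$. This proves (a) and (b) for $D\ge2$.

If $D=1$, append a zero coordinate to $h$ and replace $\Sigma$ by $\operatorname{diag}(\Sigma,1)$. Since (a) is uniform in $a$, it holds for all discs. It passes to half-planes in the limit, and then to intervals of the first coordinate. In this dimension (b) follows from (a). □

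Let us place this result among the known ones. For real martingales in discrete time, with bounded increments and deterministic terminal bracket, the logarithmic rate and its optimality are due to Bolthausen (1982). For vector martingales, Wu (2026) obtains the order $mD^{5/4}n^{-1/2}\log^3(en)$ over all convex sets, where $n$ is the number of steps and $m$ is a conditional third moment parameter. The Euclidean couplings of Cattaneo et al. (2022) and the Wasserstein bounds of Wu et al. (2025) also contain powers of $D$.

Powers of $D$ remain even for sums of independent vectors $Z_i$ with total covariance $I$. The bound of Bentkus (2003) for balls, extended to convex sets by Ling (2026), is $C\sum\mathbb E|Z_i|^3$. For increments of size $b$ this is $CbD$. Fang and Koike (2020) replace it, for balls, by $(\sum\mathbb E|Z_i|^4)^{1/2}$ up to a logarithm, which is $b\sqrt D$. With the usual scaling $b\asymp\sqrt{D/n}$ this requires $D=o(\sqrt n)$, and they ask whether that condition is optimal. For centred balls they reach $D=o(n)$, with the slower rate $n^{-1/8}+(D/n)^{1/6}$.

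Theorem 1 covers all balls for $D=o(n)$. It thus gains a factor $\sqrt D$ on the fourth moment bound already for Poisson integrals, which are sums of independent vectors. On the other hand, it requires bounded jumps where those authors need only moments, and it does not treat discrete time. For identically distributed summands and fixed $D\ge5$, the faster rate $1/n$ holds on centred balls (Götze and Zaitsev, 2014). Proposition 2 below rules out such an improvement here.

Some ingredients of the proof are borrowed. Completing a martingale by a Gaussian variable and bounding the distance in terms of itself goes back to Bolthausen, and Wu (2026) also takes a supremum over stopping times. Inequality (6) is Esseen's smoothing argument, and the frequency decomposition and exponential tilting are standard tools. What removes the dimension is the functional $B$. It dominates the error at each frequency (Lemma 3), and its own compensator controls the main part of that error (Lemma 2).

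## 4. Statistical applications

### 4.1. Statistical setting

In Aalen's model, $\mathrm d\Lambda_t=Y_ts(t)\,\mathrm dt$, with an observed predictable exposure $Y$ and a deterministic function $s$. Let $\varphi=(\varphi_1,\dots,\varphi_D)$ be orthonormal in $\mathbb L_2([0,T],\mathrm dt)$. Following Reynaud-Bouret (2006), take $h=\varphi Y^{-1/2}\mathbb 1_{Y>0}$. When $Y$ stays positive,
$$V_T=\Sigma=\int_0^T\varphi\varphi^\top s\,\mathrm dt ,$$
however $Y$ depends on the past. The natural approximation to $\chi_T^2$ is then $|\Sigma^{1/2}G|^2$, which is a χ² variable when $s\equiv1$.

### 4.2. An inequality for Aalen's model

**Corollary 1.** *Suppose that Assumption 1 holds, that $0<\kappa\le s\le1$, and that $|\varphi|^2\le\Phi D$ for some $\Phi\ge1$. Then, for every $n\ge2$,*
$$d_K\big(\chi_T^2,|\Sigma^{1/2}G|^2\big)\le C_{\kappa,\Phi}\,\frac{\sqrt D+\log^{3/2}n}{\sqrt n}+\mathbb P\Big(\inf_{[0,T]}Y<n\Big).$$

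**Proof.** Put $b=\sqrt{\Phi D/n}$. We may assume $b\le1/2$. Let $\sigma=\inf\{t:Y_t<n\}\wedge T$. The predictable process $h_t\mathbb 1_{\{t\le\sigma,\ Y_t\ge n\}}$ satisfies Assumptions 2 and 3, with $v=\varphi\sqrt s$. On $\{\inf Y\ge n\}$, the corresponding $|\tilde X|^2$ equals $\chi_T^2$. Theorem 1(b) now applies. □

The condition on $\varphi$ holds for regular histograms and for the Fourier basis. Under right censoring of $n_0$ independent individuals, each still at risk at time $T$ with probability $p$, one can take $n=n_0p/2$. The last term is then at most $e^{-n_0p/8}$.

### 4.3. Orders of magnitude

Suppose $V_T=I$. Corollary 2 of Reynaud-Bouret (2006) bounds $\chi_T$ by $\sqrt D+3\sqrt{2Du}+bu$ outside an event of probability $2e^{-u}$. Theorem 1 and Gaussian concentration give
$$\mathbb P\big(\chi_T\ge\sqrt D+\sqrt{2u}\big)\le e^{-u}+Cb\log(1/b).$$
This does not replace an exponential inequality in the far tail, but it has the Gaussian order at fixed levels when $b$ is small. We now show that our error terms cannot be improved.

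A *run* of length $t$, step $\beta\ne0$ and unit direction $e$ is a time interval of length $t$ on which $N$ has intensity $\beta^{-2}$ and $h=\beta e$. It adds $t\,ee^\top$ to $V$. Its parameters may depend on earlier runs.

In dimension one, let $P_tf(x)=\mathbb Ef(x+\sqrt tG)$. Consider a succession of runs of total length $t$, started at $x$, whose steps take finitely many values. For smooth $f$ with polynomially bounded derivatives, the first part of Lemma 1 and Taylor's formula give
$$\mathbb Ef(X_t)-P_tf(x)=\frac12\,\mathbb E\int_0^t\beta_s\int_0^1(1-u)^2P_{t-s}f'''(X_s+u\beta_s)\,\mathrm du\,\mathrm ds. \tag{7}$$
For a single run, we remove the shift $u\beta$ and apply (7) again to $P_{t-s}f'''$. This gives
$$\Big|\mathbb Ef(X_t)-P_tf(x)-\frac{\beta t}6P_tf'''(x)\Big|\le\beta^2\big(t\|f^{(4)}\|_\infty+t^2\|f^{(6)}\|_\infty\big). \tag{8}$$

**Proposition 2.** *There are absolute constants $c,b_0>0$ such that, for every $D\ge1$ and $0<b\le b_0$, some counting process satisfying Assumption 1 and some predictable $h$ with $|h|\le b$ and $V_T=I$ give*
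$$\mathbb P(\chi_T^2\le D)-\mathbb P(|G|^2\le D)\ge cb\log(1/b).$$

**Proof.** We start in dimension one, where the idea of skewing the increments near a threshold is Bolthausen's. Let $[p,q]$ satisfy $|q|\le21$ and $q-p\ge1$. Put $s_j=2^{-j}$ and $f_j=P_{s_j}\mathbb 1_{[p,q]}$, and let $m$ be the largest integer with $s_m\ge b^{1/4}$.

Start from $x_1=0$. For $j=1,\dots,m$, go from $x_j$ to $x_{j+1}$ by a run of length $s_j/2$ and step $\pm b$, with the sign of $f_j'''(x_j)$. By (8),
$$\mathbb Ef_{j+1}(x_{j+1})-\mathbb Ef_j(x_j)\ge\frac{bs_j}{12}\,\mathbb E|f_j'''(x_j)|-\frac{Cb^2}{s_j}.$$
There is an absolute $j_0\ge2$ such that $|f_j'''(x)|\ge cs_j^{-3/2}$ whenever $j\ge j_0$ and $|x-q|\le\sqrt{s_j}/2$. For $j_0\le j\le m$ and small $b$, formula (7) applied to a smooth bump gives
$$\mathbb P\big(|x_j-q|\le\sqrt{s_j}/2\big)\ge c\sqrt{s_j}-Cbs_j^{-3/2}\ge c'\sqrt{s_j}.$$
Summing over $j$,
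$$\mathbb Ef_{m+1}(x_{m+1})-f_1(0)\ge cb(m-j_0)-Cb^{7/4}.$$
Finish with a run of length $s_{m+1}$ and step $\beta$. The total length is $1/2$. As $\beta\to0$, the central limit theorem shows that the endpoint $Z$ satisfies, uniformly in $p,q$,
$$\mathbb P(Z\in[p,q])\ge\mathbb P\big(G_1/\sqrt2\in[p,q]\big)+cb\log(1/b)-o(1). \tag{9}$$

In dimension $D$, first perform one run of length $1/2$ and step $\beta$ along each axis. Write the position reached as $\rho e$, with $\rho\ge0$ and $|e|=1$. Do the same along an orthonormal basis of $e^\perp$, and call $W$ the squared norm of this second displacement. The unspent covariance is now $ee^\top/2$. If $Z$ is the final displacement along $e$, then $\chi_T^2=(\rho+Z)^2+W$. So $\chi_T^2\le D$ means
$$Z\in[p,q]=\big[-\rho-\sqrt{D-W},\ -\rho+\sqrt{D-W}\big],$$
the interval being empty if $W>D$.

The variables $\rho^2$ and $W$ have means $D/2$ and $(D-1)/2$, and variances at most $D$. By the inequalities of Markov and Chebyshev, with probability at least $1/4$ both lie within $5\sqrt D$ of their means and $W\le3D/4$. On this event $|q|\le21$ and $q-p\ge1$, and we use the construction above along $e$. Otherwise we use a single run of length $1/2$ and step $\beta$.

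In both cases $V_T=I$. By (9),
$$\mathbb P(\chi_T^2\le D)\ge\mathbb P\big((\rho+G_1/\sqrt2)^2+W\le D\big)+\tfrac14cb\log(1/b)-o(1).$$
As $\beta\to0$, the first term on the right tends to $\mathbb P(|G|^2\le D)$, by the central limit theorem and rotation invariance. A small enough $\beta$ completes the proof. □

The next example uses only regular histograms, with an exposure that varies by a factor of four.

**Proposition 3.** *Let $T=1$, $s\equiv1$ and $1\le D\le n$, and let $\varphi$ be the regular histogram basis with $D$ cells. There is an Aalen model with predictable exposure $Y\in\{n,4n\}$ such that*
$$d_K(\chi_T^2,|G|^2)\ge c\sqrt{D/n},$$
*with $c>0$ absolute.*

**Proof.** Let $b=\sqrt{D/n}$. On the first half of each cell take $Y=n$, and call $Z$ the increment of the corresponding coordinate. On the second half take $Y=n$ if $Z>0$, and $Y=4n$ otherwise.

The coordinates $X^{(1)},\dots,X^{(D)}$ of $X_T$ are i.i.d. Each has the law of the endpoint of two runs of length $1/2$, with steps $b$ and $\beta=\frac b2(1+\mathbb 1_{Z>0})$. Their variance is $1$, and the Poisson cumulants give
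$$\mathbb E(X^{(1)})^4=3+b\,\mathbb EZ^++\tfrac12(b^2+\mathbb E\beta^2)\ge3+cb .$$
Here $\mathbb EZ^+\ge c$ by Hölder's inequality, because $\mathbb EZ=0$, $\mathbb EZ^2=1/2$ and $\mathbb EZ^4\le5/4$.

Let $f(w)=e^{-w^2/2}$ and $t=t_0/\sqrt D$. In $\mathbb Ef\big(t\sum_i(G_i^2-1)\big)$, replace the $G_i$ by the $X^{(i)}$ one at a time. At each replacement, let $W$ be the sum of the other terms in the argument of $f$. Since $\mathbb EW^2\le Ct_0^2$ and $f''(w)\le-1+\frac32w^2$, we have $\mathbb Ef''(W)\le-1/2$ for small $t_0$.

Expand $f(W+t(x^2-1))$ to second order around $W$. As a function of $x$, the remainder has third derivative bounded by $Ct^3(1+|x|^3)$. By (7), its expectations at $X^{(i)}$ and at $G_i$ differ by at most $Cbt^3$. Each replacement therefore lowers the expectation by at least $cbt^2-Cbt^3$. For a small absolute $t_0$, the total decrease is at least $c'b$. As $f$ has total variation $2$, the result follows. □

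Corollary 1 is therefore sharp for $\log^3n\le D\le n$. With the constant exposure $Y=n$, the fourth moment above would be $3+D/n$. It is the dependence of $Y$ on the past that raises the discrepancy to $\sqrt{D/n}$.

## 5. Conclusion

For a counting process with absolutely continuous compensator and orthonormal predictable integrands of norm at most $b$, the largest possible distance from the χ²-type statistic to the χ² law has order $b\log(1/b)$ as $b\to0$, uniformly in the dimension. In Aalen's model with exposure at least $n$, under the bounds of Corollary 1, the worst-case order is $\sqrt{D/n}$ for $\log^3n\le D\le n$. The exact order in that model for smaller $D$ is not determined here.
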